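\documentclass[pra,10pt,aps,notitlepage,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\FF}{\mathbb F}
\newcommand{\EE}{\mathbb E}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\SEP}{\mathrm{SEP}}

\begin{document}
\title{Circuit Knitting Can Have Constant Sampling Overhead\\ at Extensive LOCC Entanglement Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

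\begin{abstract}
Circuit knitting replaces a nonlocal quantum operation by a signed mixture of local operations with classical communication (LOCC), at the price of a sampling overhead. This overhead is known to grow exponentially with the entanglement cost, provided that the cost is measured under operations stronger than LOCC. We ask whether the overhead places any dimension-independent limit on the number of ebits that an LOCC implementation needs, and we show that it does not. For all large $n$ we construct a noisy channel from $n$ qubits to $n+2$ qubits whose overhead is at most $\sqrt5$, less than that of one CNOT gate, and whose asymptotic entanglement cost is $\Omega(n)$ under LOCC and under separable channels. In large prime dimensions the construction is explicit. The Choi state has the same two properties, although a non-entangling map prepares it from one Bell pair. Among states with $n$ qubits on one side and overhead at most $1+\delta$, where $2^{-n}\le\delta\le1$, the largest entanglement cost is $\Theta(\delta n)$. We also give channels of unbounded overhead for which $\lfloor n/150\rfloor$ free ebits per shot reduce the overhead by a factor of at most $2+o(1)$.
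\end{abstract}
\maketitle

\section{Introduction}
Two quantum processors can carry out a joint operation in two ways. They can implement it physically, by consuming Bell pairs and using local operations and classical communication (LOCC). Or they can reproduce its expectation values by \textit{circuit knitting}, in which the operation is written as a signed combination of LOCC channels and one term is sampled in each shot~\cite{Peng,Mitarai,PS}. The price of the first method is the entanglement cost $E_C$. The price of the second is the sampling overhead $\gamma$, which multiplies the number of shots by up to $\gamma^2$.

In the standard examples the two prices rise together. Cutting $n$ Bell pairs, $n$ CNOT gates or $n$ wires has overhead $2^{n+1}-1$~\cite{PS,BPS}, and each of these costs $n$ ebits. Jing, Zhu and Wang~\cite{JZW} extended this picture to all bipartite channels; see also Ref.~\cite{Thesis}. They bounded the regularized overhead $\gamma^\infty$ from below by the exponential of the exact entanglement cost under positive-partial-transpose (PPT) operations and under separability-preserving operations. Both classes contain maps that distant parties cannot perform. For the LOCC cost, they left open whether every channel satisfies
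\begin{equation}\label{eq:conj}
\gamma^\infty_{\LOCC}(\cN)\ \ge\ 2^{E_C(\cN)} .
\end{equation}

We ask a more basic question. \textit{If an operation is cheap to knit, is there any limit, independent of its size, on the entanglement needed to implement it?} A positive answer would be an inequality $E_C\le F(\gamma_{\LOCC})$ for some function $F$, however fast it grows.

The question concerns the cost with vanishing error. At zero error, weakly entangled pure states of large Schmidt rank already give a negative answer (compare Ref.~\cite{CdVGG}). With vanishing error, all pure states obey Eq.~\eqref{eq:conj}. For a mixed state the overhead is determined by the standard robustness~\cite{VT,PS}, whose smoothed and regularized logarithm is the cost under non-entangling maps~\cite{BP,BD,LR}. The closest earlier result is due to Sen and Lami~\cite{SL}, who showed with flower states that this cost can lie strictly below the LOCC cost. That rules out the smoothed form of Eq.~\eqref{eq:conj}, but a strict gap is compatible with a bound such as $E_C=O(\log\gamma_{\LOCC})$. Random states can have large entanglement of formation and small mutual information~\cite{HLW}, but this does not give a short decomposition into separable states. We know of no earlier family with bounded overhead and unbounded cost.

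\subsection{Summary of results}
We show that no such function $F$ exists. For every sufficiently large prime power $d$ there is a channel $\cW$ from Alice to Bob, with input dimension $d$ and output dimension $4d$, such that
\begin{equation}\label{eq:main}
\gamma_{\LOCC}(\cW)\le\sqrt5,\qquad E_C(\cW)\ge c\log d ,
\end{equation}
where $c>0$ is an absolute constant. Teleportation gives $E_C\le\log d$, so the cost has the largest possible order. The lower bound allows joint operations on many uses, any number of rounds, and even separable channels. The same bounds hold for the Choi state of $\cW$.

The channel applies a uniformly random Weyl (generalized Pauli) operator and gives Bob a two-qubit hint about which one was applied. The hint depends on a sign function. We choose this function at random for general $d$ and give a formula for it when $d$ is prime. Our constant $c$ is very small, so Eq.~\eqref{eq:main} is a statement about scaling.

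Three further results follow from the construction. One Bell pair and a non-entangling map can produce a state of LOCC cost $\Omega(\log d)$. The largest cost of a state with overhead $1+\delta$ can be determined up to a constant factor. Finally, a supply of ebits proportional to $\log d$ can fail to reduce the overhead by more than a factor of about two.

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} presents the channel and the two bounds in Eq.~\eqref{eq:main}. Section~\ref{sec:cons} contains the further results, and Sec.~\ref{sec:end} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Two costs of a bipartite channel}
All systems are finite-dimensional and logarithms are to base two. We write $\Phi_R$ for the maximally entangled state of Schmidt rank $R$. A channel is \textit{separable} ($\SEP$) if it has Kraus operators that are products across the cut. It is \textit{non-entangling} if it maps separable states to separable states. Every LOCC channel is separable, and every separable channel is non-entangling. We regard a state as a channel with trivial input.

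\paragraph{Simulation by sampling.}
For $\cF\in\{\LOCC,\SEP\}$, the overhead of a bipartite channel $\cN$ is
\begin{equation}
\gamma_\cF(\cN)=\inf\Big\{\sum_i|\alpha_i| : \cN=\sum_i\alpha_i\cM_i\Big\},
\end{equation}
where the $\alpha_i$ are real and the $\cM_i$ are channels in $\cF$. The overhead is submultiplicative, so its regularization $\gamma^\infty_\cF(\cN)=\lim_m\gamma_\cF(\cN^{\ox m})^{1/m}$ is at most $\gamma_\cF(\cN)$. Allowing errors or signed post-processing can only lower it.

\paragraph{Simulation with ebits.}
Let $R_\cF(m,\varepsilon)$ be the least $R$ for which some $\Lambda\in\cF$ satisfies $\|\Lambda(\,\cdot\ox\Phi_R)-\cN^{\ox m}\|_\diamond\le\varepsilon$. The entanglement cost is
\begin{equation}
E_C^\cF(\cN)=\lim_{\varepsilon\to0}\limsup_{m\to\infty}\frac1m\log R_\cF(m,\varepsilon).
\end{equation}
We write $E_C=E_C^{\LOCC}$, so that $E_C\ge E_C^{\SEP}$. The exact cost $E^\cF_{C,0}$, defined with $\varepsilon=0$, is at least $E_C^\cF$. We denote the entanglement of formation by $E_F$.

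\subsection{Extracting sign functions}
Throughout, $d$ is a prime power and $n=\log d$. We need a sign function whose value at $x-y$ is nearly unbiased whenever $x$ and $y$ are independent and each is spread over somewhat fewer than $\sqrt d$ values.

\begin{definition}\label{def:ext}
Let $0<\eta<1/2$. A function $s:\FF_d\to\{\pm1\}$ is \emph{$\eta$-extracting} if
\begin{equation}
\Big|\sum_{x,y\in\FF_d}s(x-y)\,\alpha_x\beta_y\Big|\le d^{-\eta}
\end{equation}
for all real vectors with $\|\alpha\|_1,\|\beta\|_1\le1$ and $\|\alpha\|_\infty,\|\beta\|_\infty\le d^{\eta-1/2}$.
\end{definition}

In other words, $s(x-y)$ is a two-source extractor~\cite{CG} for an entropy rate below one half.

\begin{proposition}\label{prop:ext}
(i) For all sufficiently large $d$, a uniformly random $s$ is $\frac1{30}$-extracting with probability $1-o(1)$.

(ii) For all sufficiently large primes $d$, the function
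\begin{equation}\label{eq:cubic}
s(z)=(-1)^{(z^3\bmod d)}
\end{equation}
is $\frac1{300}$-extracting. Here residues lie in $\{0,\dots,d-1\}$.
\end{proposition}

Both parts adapt known arguments. Part (i) uses subsampling, as in work of Mrazovi\'c~\cite{Mrazovic}. Part (ii) is Bourgain's extractor argument~\cite{Bourgain} combined with an estimate of Mansfield and Mudgal~\cite{MM}. Appendix~\ref{app:ext} proves the forms that we need.

\section{Sampling overhead does not bound the LOCC entanglement cost}\label{sec:main}
\subsection{A noisy wire with small overhead}
Fix an integer $k$ with $2\le k\le d+1$. Take $k$ of the mutually unbiased bases of $\mathbb C^d$ that diagonalize Weyl operators~\cite{WF}. Let $P^j_x$, $x\in\FF_d$, be the rank-one projectors of the $j$th basis, labelled as in Appendix~\ref{app:notation}. Let $\Gamma_1,\dots,\Gamma_k$ be pairwise anticommuting Hermitian unitaries on a register $C$ of $\lfloor k/2\rfloor$ qubits, with dimension $d_C$. For $k=5$ one can take the two-qubit Pauli operators $XI,YI,ZX,ZY,ZZ$.

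Consider the following LOCC protocol. Alice chooses $j$ uniformly, measures her input $A$ in basis $j$, and sends $j$ and the outcome $x$ to Bob. Bob chooses $y$ uniformly and prepares $P^j_y$ in a register $B$. In $C$ he prepares the maximally mixed state on the eigenspace of $\Gamma_j$ with eigenvalue $\pm s(x-y)$. The two choices of sign give the channels
\begin{equation}
\cM_\pm(X)=\sum_{j,x,y}\frac{\tr(P^j_xX)}{kd}\,P^j_y\ox\frac{I\pm s(x-y)\Gamma_j}{d_C}.
\end{equation}
We define
\begin{equation}\label{eq:W}
\cW=\frac{\sqrt k+1}2\,\cM_+-\frac{\sqrt k-1}2\,\cM_- .
\end{equation}
Its Choi state is built from the observable
\begin{equation}\label{eq:H}
H=\sum_{j=1}^kS_j\ox\Gamma_j,\quad S_j=\sum_{x,y}s(x-y)\,\bar P^j_x\ox P^j_y ,
\end{equation}
where the bar denotes complex conjugation.

\begin{proposition}\label{prop:W}
For every $s:\FF_d\to\{\pm1\}$ we have $H^2=kI$, and $\cW$ is a quantum channel with Choi state
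\begin{equation}\label{eq:rho}
\rho_{A:BC}=\frac1{d^2d_C}\Big(I+\frac H{\sqrt k}\Big).
\end{equation}
Moreover $\tr\rho H=\sqrt k$, and both $\gamma_{\LOCC}(\cW)$ and $\gamma_{\LOCC}(\rho)$ are at most $\sqrt k$. If $d$ is a power of two, then $\rho$ is PPT.
\end{proposition}

The proof is in Appendix~\ref{app:W}. Each $S_j$ is diagonal in a product basis, which keeps the overhead small. The $S_j$ also commute with one another, which makes $\rho$ positive.

The register $C$ holds $k$ bits about a random Weyl error, stored in the parity-oblivious random access code of Ref.~\cite{CKKS}. Discarding $C$ leaves the maximally mixed state, as in entanglement locking~\cite{HHHO}. Unbiased bases and anticommuting observables have also been used to obtain large violations of steering inequalities~\cite{Marciniak}.

\subsection{An extensive lower bound on the entanglement cost}
The state $\rho$ is at most twice the maximally mixed state. Its mutual information, squashed entanglement and relative entropy of entanglement are therefore at most one, and none of them can certify a large cost. We use $H$ as a witness for the cost instead. Write $t_+=\max(t,0)$ and
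\begin{equation}\label{eq:f}
f(h)=\frac{\eta n}{(32k)^2}\big(h-2-4kd^{-\eta/3}\big)_+^2-1 .
\end{equation}

\begin{theorem}\label{thm:witness}
Let $s$ be $\eta$-extracting. For arbitrary further systems $A'$ and $B'$, every state $\omega$ of $AA':BCB'$ satisfies
\begin{equation}\label{eq:peel}
E_F(\omega)\ \ge\ E_F(\omega_{A'B'})+f(\tr\omega H).
\end{equation}
Consequently, $E_C^{\SEP}(\cW)$ and $E_C^{\SEP}(\rho)$ are both at least $f(\sqrt k)$.
\end{theorem}

The proof is in Appendix~\ref{app:cost}. To see the idea, first take a pure product state. In each basis, call an outcome \textit{heavy} if its probability exceeds $d^{\eta-1/2}$, and \textit{light} otherwise. The bases are unbiased, so the probabilities of Alice's heavy outcomes, summed over all $k$ bases, add up to at most $1+o(1)$. The same holds for Bob. When both outcomes are light, the sign $s(x-y)$ averages to nearly zero. Hence $\langle H\rangle\le2+o(1)$, whereas $\tr\rho H=\sqrt k$.

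The main step extends this estimate to pure states with arbitrarily much entanglement, under the condition that measuring $A$ or $B$ in any of the bases destroys only a small multiple of $n$ ebits. We replace such a measurement by operators whose squared norms are not much larger than the outcome probabilities. Grothendieck's inequality then reduces the estimate to Definition~\ref{def:ext}. It follows that each copy of $\rho$ lets a local measurement remove $\Omega(n)$ ebits, and these amounts add up over the copies.

Removing one copy at a time by a local measurement is an idea of Yang \textit{et al.}~\cite{YHHS}. Their bound is at most the mutual information of one copy, while ours keeps track of the other party's entire system. The replacement step is a variant of the substate theorem and of partial smoothing~\cite{JRS,DR,ABJT}. Extraction from measurements on entangled states is studied in Refs.~\cite{ABJO,SFR}, and Grothendieck's inequality was applied to extractors in Ref.~\cite{BFS}.

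The smallest $k$ with $\sqrt k>2$ gives our main result.

\begin{theorem}\label{thm:main}
Let $k=5$, let $d$ be a sufficiently large prime power, and let $s$ be an extracting function supplied by Proposition~\ref{prop:ext}. For $\cN\in\{\cW,\rho\}$ and $c=10^{-9}$,
\begin{equation}
\begin{aligned}
&\gamma^\infty_{\LOCC}(\cN)\le\gamma_{\LOCC}(\cN)\le\sqrt5,\\
&c\log d\le E_C^{\SEP}(\cN)\le E_C(\cN)\le\log d .
\end{aligned}
\end{equation}
\end{theorem}

By recent general results~\cite{Schmitt,PG}, the rate for $\rho$ cannot be lowered by a correlated catalyst. Without a catalyst, the fidelity decays exponentially at every rate below the cost.

\begin{remark}
Theorem~\ref{thm:main} disproves Eq.~\eqref{eq:conj}, and it fixes how two statements in Ref.~\cite{JZW} should be read. The bound $\gamma^\infty_{\SEP}\ge2^{E^{\SEP}_{C,0}}$ is derived there from separability-preserving maps, and it fails if $\SEP$ means channels with product Kraus operators. The bound for states in Appendix F there is derived from the regularized relative entropy of entanglement, and it fails if $E_C$ means the LOCC cost. The bound by the exact PPT cost is unaffected.
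\end{remark}

\section{Consequences for circuit knitting}\label{sec:cons}
\subsection{Entanglement cost at small overhead}
The standard conversion of robustness into a non-entangling protocol~\cite{BP,BD} gives the following.

\begin{corollary}\label{cor:NE}
The state $\rho$ of Theorem~\ref{thm:main} can be prepared exactly from one Bell pair by a non-entangling channel. Under LOCC or separable channels it costs at least $c\log d$ Bell pairs per copy.
\end{corollary}

The ratio of the LOCC cost to the non-entangling cost is thus unbounded. The cost also remains extensive when the overhead is close to one, and in this regime we can find its largest value up to a constant factor.

\begin{corollary}\label{cor:delta}
Let $\mathcal E(n,\delta)$ be the supremum of $E_C(\omega)$ over all bipartite states $\omega$ in which Alice holds $n$ qubits and $\gamma_{\LOCC}(\omega)\le1+\delta$. For all sufficiently large $n$ and all $\delta\in[2^{-n},1]$,
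\begin{equation}
\tfrac c2\,\delta n\ \le\ \mathcal E(n,\delta)\ \le\ 2\delta n .
\end{equation}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The upper bound is a routine use of the link between fidelity and geometric entanglement~\cite{SKB}. The new point is that its factor of $n$ cannot be improved.

\subsection{Knitting with a supply of ebits}
Ebits and sampling can be used together~\cite{Bechtold}. For noiseless wires, each ebit teleports one wire and so roughly halves the overhead. This exchange rate does not hold in general. Define $\gamma^{[R]}(\cN)$ like $\gamma_{\LOCC}(\cN)$, except that each sampled channel may consume a fresh copy of $\Phi_R$.

\begin{theorem}\label{thm:assist}
Let $s$ be $\eta$-extracting, and let $2\le k\le d^{\eta/5}$ and $1\le R\le d^{\eta/5}$. Then
\begin{equation}
\frac{\sqrt k}{2+6d^{-\eta/5}}\le\gamma^{[R]}(\cW)\le\gamma_{\LOCC}(\cW)\le\sqrt k .
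\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:assist}. For example, take a large integer $n$, $d=2^n$, $\eta=1/30$ and $k=n$. The channel maps $n$ qubits to at most $3n/2$ qubits. Its overhead lies between $\sqrt n/(2+o(1))$ and $\sqrt n$, with or without $\lfloor n/150\rfloor$ ebits in every shot.

\section{Concluding remarks}\label{sec:end}
The sampling overhead of circuit knitting gives no dimension-independent bound on the LOCC entanglement cost. A constant-factor increase in the number of shots can replace a number of ebits proportional to the number of qubits. The exponential bounds of Ref.~\cite{JZW} therefore depend on measuring the cost under operations stronger than separable channels.

Our examples are noisy channels and mixed states, and we make no claim about unitary gates. We have not determined how large $E_C/\log d$ can be when the overhead is bounded, and our proof needs very large dimensions before the separation appears. It would be useful to find examples of moderate size, and an explicit extracting function for $d=2^n$.

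\appendix
\onecolumngrid
\vspace{1cm}
\begin{center}
\textbf{\large Appendix for `Circuit Knitting Can Have Constant Sampling Overhead\\ at Extensive LOCC Entanglement Cost'}
\end{center}

Appendix~\ref{app:notation} collects standard facts and constructs the bases. Appendix~\ref{app:W} proves the bound on the overhead, and Appendix~\ref{app:cost} proves the bound on the entanglement cost. The results of Sec.~\ref{sec:cons} are proved in Appendices~\ref{app:cor} and~\ref{app:assist}. Appendix~\ref{app:ext}, which is independent of the others, constructs the extracting functions.

\section{Notation and preliminaries}\label{app:notation}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Inverses of positive semidefinite matrices are taken on their supports. We write $D(\cdot\|\cdot)$ for the relative entropy, $h_2$ for the binary entropy, and $E(\psi)$ for the entanglement entropy of a pure state. The entanglement of formation $E_F(\omega)$ is the least average of $E$ over pure-state decompositions of $\omega$. We use three standard facts.

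\begin{enumerate}
\item[(F1)] $E_F$ is convex, does not increase when local systems are discarded, and does not increase on average under local measurements~\cite{BDSW}. For states, $E_C(\omega)=\lim_mE_F(\omega^{\ox m})/m\le E_F(\omega)$~\cite{HHT}.
\item[(F2)] Product operators do not increase Schmidt rank. A separable channel therefore maps a pure state of Schmidt rank at most $R$ to a mixture of such states, and the output has $E_F\le\log R$.
\item[(F3)] The real Grothendieck constant is less than $2$~\cite{Pisier}. That is, for a real matrix $(t_{xy})$ and vectors $u_x,v_y$ of norm at most one in a real Hilbert space,
\begin{equation}
\Big|\sum_{x,y}t_{xy}\langle u_x,v_y\rangle\Big|\le2\max_{a_x,b_y\in\{\pm1\}}\Big|\sum_{x,y}t_{xy}a_xb_y\Big| .
\end{equation}
\end{enumerate}

To construct the bases, fix a nontrivial additive character $e$ of $\FF_d$. For $u=(a,b)\in\FF_d^2$ define the Weyl operator by $W(u)\ket z=e(bz)\ket{z+a}$. Then $\tr W(u)=0$ for $u\ne0$, and for $u'=(a',b')$,
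\begin{equation}\label{eq:weyl}
W(u)W(u')=e(a'b)\,W(u+u')=e(a'b-ab')\,W(u')W(u).
\end{equation}
Choose pairwise linearly independent vectors $v_1,\dots,v_k\in\FF_d^2$. For fixed $j$, the operators $W(tv_j)$, $t\in\FF_d$, commute. Take a joint unit eigenvector $\ket{\zeta_j}$, with eigenvalues $c_j(t)$. If $v_j=(a,b)$, choose $w_j=(a',b')$ with $a'b-ab'=1$, and let $P^j_x$ be the projector onto $W(xw_j)\ket{\zeta_j}$.

By Eq.~\eqref{eq:weyl}, this vector has eigenvalues $c_j(t)e(tx)$. Different $x$ give different eigenvalue functions, so the vectors form an orthonormal basis, and
\begin{equation}\label{eq:basis}
W(tv_j)=c_j(t)\sum_xe(tx)P^j_x,\qquad P^j_x=\frac1d\sum_t\overline{c_j(t)e(tx)}\,W(tv_j).
\end{equation}
For $j\ne l$, the trace of $W(tv_j)W(t'v_l)$ vanishes unless $t=t'=0$. Hence $\tr P^j_xP^l_y=1/d$, so the bases are mutually unbiased.

\section{Proof of Proposition~\ref{prop:W} for the sampling overhead}\label{app:W}
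\begin{proof}
The Bell vectors $\ket{\Phi^u}=(I\ox W(u))\ket{\Phi_d}$, $u\in\FF_d^2$, form an orthonormal basis. Each operator $\overline{W(v)}\ox W(v)$ fixes $\ket{\Phi_d}$, so by Eq.~\eqref{eq:weyl} it is diagonal in this basis. Equation~\eqref{eq:basis} gives
\begin{equation}
\overline{W(tv_j)}\ox W(tv_j)=\sum_{x,y}e\big(t(y-x)\big)\,\bar P^j_x\ox P^j_y .
\end{equation}
Expanding $s$ in characters shows that $S_j$ is a linear combination of these operators. The $S_j$ are therefore diagonal in the Bell basis, and they commute. By definition they are Hermitian and square to $I$. It follows that the operators $S_j\ox\Gamma_j$ anticommute pairwise, so $H^2=kI$.

The maps $\cM_\pm$ are LOCC channels with the separable Choi states
\begin{equation}\label{eq:sigma}
\sigma_\pm=\frac1{d^2d_C}\Big(I\pm\frac Hk\Big).
\end{equation}
The two coefficients in Eq.~\eqref{eq:W} sum to $1$, and their absolute values sum to $\sqrt k$. Thus $\cW$ preserves the trace and has the Choi operator~\eqref{eq:rho}. This operator is positive because $\|H\|=\sqrt k$, so $\cW$ is a channel. The same decomposition bounds both overheads by $\sqrt k$. Each $\Gamma_j$ is traceless, because it anticommutes with a unitary. Hence $\tr H=0$ and $\tr\rho H=\sqrt k$.

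If $d$ is a power of two, then $W(v)$ is real and $W(v)^T=\pm W(v)$. The partial transpose $S_j^{T_A}=\sum_{x,y}s(x-y)P^j_x\ox P^j_y$ is then again a Hermitian unitary that is diagonal in the Bell basis. So $(H^{T_A})^2=kI$ and $\rho^{T_A}\ge0$.
\end{proof}

Let $\varsigma_j(u)=\pm1$ be the eigenvalue of $S_j$ on $\ket{\Phi^u}$. Equation~\eqref{eq:rho} then says that
\begin{equation}
\cW(X)=\frac1{d^2}\sum_uW(u)XW(u)^\dagger\ox\frac1{d_C}\Big(I+\frac1{\sqrt k}\sum_j\varsigma_j(u)\Gamma_j\Big).
\end{equation}
This is the description of $\cW$ as a random Weyl error with a hint.

\section{Proof of Theorems~\ref{thm:witness} and~\ref{thm:main} for the entanglement cost}\label{app:cost}
We begin with the contribution of heavy outcomes.

\begin{lemma}\label{lem:heavy}
For each $j$, let $U_j,V_j\subseteq\FF_d$ have at most $d^{1/2-\eta}$ elements. In any state, the terms $s(x-y)\,\bar P^j_x\ox P^j_y\ox\Gamma_j$ of $H$ with $x\in U_j$ or $y\in V_j$ have total expectation at most $2+2kd^{-\eta}$ in absolute value.
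\end{lemma}
\begin{proof}
We have $|\langle\bar P^j_x\ox P^j_y\ox\Gamma_j\rangle|\le\langle\bar P^j_x\ox P^j_y\rangle$. The total is therefore at most
\begin{equation}
\Big\|\sum_j\sum_{x\in U_j}\bar P^j_x\Big\|+\Big\|\sum_j\sum_{y\in V_j}P^j_y\Big\| .
\end{equation}
Each norm equals the norm of the Gram matrix of the unit vectors involved. This matrix has unit diagonal. Each row has at most $kd^{1/2-\eta}$ other nonzero entries, all of modulus $d^{-1/2}$. Its norm is thus at most $1+kd^{-\eta}$.
\end{proof}

Suppose that a local projective measurement $\{P_x\}$ on a bipartite pure state $\psi$ gives outcome $x$ with probability $p_x$ and leaves the pure state $\psi_x$. We call
\begin{equation}
\chi=E(\psi)-\sum_xp_xE(\psi_x)
\end{equation}
the \textit{entanglement loss} of the measurement. It equals the Holevo information between the outcome and the other party's entire system.

\begin{lemma}\label{lem:flat}
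For every $L>1$ there are operators $K_x$ on the measuring party's entire system such that
\begin{equation}
\|K_x\|^2\le Lp_x,\qquad\sum_xK_x^\dagger K_x\le2I,\qquad\sum_x\big\|(P_x-K_x)\ket\psi\big\|^2\le(1+\sqrt2)^2\,\frac{\chi+1}{\log L}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\psi$ as a matrix $\Psi$, so that an operator $M$ of the measuring party acts as $\Psi\mapsto M\Psi$ and the vector norm becomes $\|\cdot\|_2$.

\textit{A factorization.} Suppose that $Y^\dagger Y\le G$, where $G=\lambda\Psi^\dagger\Psi+\Delta$ with $\lambda>0$ and $\Delta\ge0$. We claim that $K=\lambda YG^{-1}\Psi^\dagger$ satisfies
\begin{equation}\label{eq:factor}
\|K\|^2\le\lambda,\qquad\|Y-K\Psi\|_2^2\le\tr\Delta .
\end{equation}
The matrices $YG^{-1/2}$, $\sqrt\lambda\,G^{-1/2}\Psi^\dagger$ and $G^{-1/2}\Delta^{1/2}$ are contractions. The first two give the bound on $\|K\|$. Since $\ker G\subseteq\ker Y$, we have $Y=YG^{-1}G$. Hence $Y-K\Psi=(YG^{-1/2})(G^{-1/2}\Delta^{1/2})\Delta^{1/2}$, which gives the second bound.

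\textit{Bounding the individual operators.} Set $K_x=0$ if $p_x=0$, and omit these outcomes below. Put $\tau=\Psi^\dagger\Psi$ and $\tau_x=\Psi^\dagger P_x\Psi/p_x$. These are the transposes of the other party's states before and after the measurement, so $\chi=\sum_xp_xD(\tau_x\|\tau)$.

Let $\Delta_x$ be the positive part of $p_x(\tau_x-L\tau)$, and let $\Pi_x$ project onto its support. Put $a=\tr\Pi_x\tau_x$ and $b=\tr\Pi_x\tau$. Then $Lb\le a\le1$, and data processing gives
\begin{equation}
D(\tau_x\|\tau)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge a\log L-h_2(a)\ge a\log L-1 .
\end{equation}
Since $\tr\Delta_x\le p_xa$, we obtain
\begin{equation}
\sum_x\tr\Delta_x\le\theta,\qquad\theta=\frac{\chi+1}{\log L}.
\end{equation}
Now $(P_x\Psi)^\dagger(P_x\Psi)=p_x\tau_x\le Lp_x\Psi^\dagger\Psi+\Delta_x$. Equation~\eqref{eq:factor} therefore gives operators $\tilde K_x$ with $\|\tilde K_x\|^2\le Lp_x$ and $\sum_x\|(P_x-\tilde K_x)\Psi\|_2^2\le\theta$.

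\textit{Bounding their sum.} Let $V=\sum_x\ket x\ox P_x$, $\tilde V=\sum_x\ket x\ox\tilde K_x$ and $Z=(V-\tilde V)\Psi$. Then $V$ is an isometry and $\|Z\|_2^2\le\theta$. The matrix $Y=\tilde V\Psi=V\Psi-Z$ satisfies
\begin{equation}
Y^\dagger Y\le G,\qquad G=2\Psi^\dagger\Psi+2Z^\dagger Z .
\end{equation}
Apply Eq.~\eqref{eq:factor} again. The resulting operator is $\tilde VM$ with $M=2\Psi G^{-1}\Psi^\dagger$, and $\|M\|\le1$ because $2\Psi^\dagger\Psi\le G$. It obeys $\|\tilde VM\|^2\le2$ and $\|(\tilde V-\tilde VM)\Psi\|_2^2\le2\theta$.

Set $K_x=\tilde K_xM$. The first two claims follow at once. The third follows from the triangle inequality, which gives $\|(V-\tilde VM)\Psi\|_2\le(1+\sqrt2)\sqrt\theta$.
\end{proof}

\begin{lemma}\label{lem:pure}
Let $s$ be $\eta$-extracting and let $\psi$ be a pure state of $AA':BCB'$. Let $\chi$ be the largest entanglement loss among the $2k$ measurements $\{\bar P^j_x\}_x$ on $A$ and $\{P^j_y\}_y$ on $B$. Then
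\begin{equation}\label{eq:pure}
|\bra\psi H\ket\psi|\le2+4kd^{-\eta/3}+32k\sqrt{\frac{\chi+1}{\eta n}} .
\end{equation}
In particular, $\chi\ge f(\bra\psi H\ket\psi)$.
\end{lemma}
\begin{proof}
In each of the $2k$ measurements, call an outcome heavy if its probability exceeds $d^{\eta-1/2}$, and light otherwise. Each measurement has at most $d^{1/2-\eta}$ heavy outcomes. By Lemma~\ref{lem:heavy}, the terms of $H$ with a heavy index contribute at most $2+2kd^{-\eta}$.

Fix $j$, and let $p_x$ and $q_y$ be the outcome probabilities of Alice and Bob in basis $j$. The remaining terms for this $j$ sum to $\ell_j=\bra\phi T\ket\phi$, where
\begin{gather}
\ket\phi=(V_A\ox V_B)\ket\psi,\qquad V_A=\sum_x\ket x\ox\bar P^j_x,\qquad V_B=\sum_y\ket y\ox P^j_y,\\
T=\sum_{x,y\text{ light}}s(x-y)\,\proj x\ox\proj y\ox\Gamma_j .
\end{gather}
Here $T$ acts on the two new outcome registers and on $C$, and $\|T\|\le1$.

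Put $L=d^{\eta/3}$ and $\theta=(\chi+1)/\log L=3(\chi+1)/(\eta n)$. Apply Lemma~\ref{lem:flat} to $\psi$ twice, once for each party. This gives operators $K_x$ on $AA'$ and $N_y$ on $BCB'$. Define
\begin{equation}
V_A'=\sum_x\ket x\ox K_x,\qquad V_B'=\sum_y\ket y\ox N_y,\qquad\ket{\phi'}=(V_A'\ox V_B')\ket\psi .
\end{equation}
We have $\|V_A'\|,\|V_B'\|\le\sqrt2$, so $\|\phi'\|\le2$. Also
\begin{equation}
\|\phi-\phi'\|\le\big\|\big((V_A-V_A')\ox V_B\big)\psi\big\|+\big\|\big(V_A'\ox(V_B-V_B')\big)\psi\big\|\le(1+\sqrt2)^2\sqrt\theta\le6\sqrt\theta .
\end{equation}
Therefore
\begin{equation}\label{eq:err}
\big|\ell_j-\bra{\phi'}T\ket{\phi'}\big|\le\big(\|\phi\|+\|\phi'\|\big)\|\phi-\phi'\|\le18\sqrt\theta .
\end{equation}

For outcomes of nonzero probability, define
\begin{equation}
u_x=\frac{K_x^\dagger K_x\ket\psi}{Lp_x},\qquad v_y=\frac{N_y^\dagger\Gamma_jN_y\ket\psi}{Lq_y},
\end{equation}
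and let the other $u_x,v_y$ be zero. These vectors have norm at most one. Their inner products $\langle u_x,v_y\rangle$ are real, because the two Hermitian operators act on different parties. We may thus regard them as vectors in a real Hilbert space. By (F3),
\begin{equation}\label{eq:groth}
\big|\bra{\phi'}T\ket{\phi'}\big|=L^2\Big|\sum_{x,y\text{ light}}s(x-y)p_xq_y\langle u_x,v_y\rangle\Big|\le2L^2\max_{a_x,b_y=\pm1}\Big|\sum_{x,y\text{ light}}s(x-y)\,a_xp_x\,b_yq_y\Big|\le2d^{-\eta/3}.
\end{equation}
The last step applies Definition~\ref{def:ext} to the vectors $(a_xp_x)$ and $(b_yq_y)$, set to zero on heavy outcomes.

Equations~\eqref{eq:err} and~\eqref{eq:groth} give $|\ell_j|\le2d^{-\eta/3}+18\sqrt\theta$. Sum over $j$, add the heavy terms, and use $18\sqrt3<32$ to obtain Eq.~\eqref{eq:pure}. Solving for $\chi$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
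First let $\psi$ be pure, and perform the measurement with the largest entanglement loss $\chi$. It acts on $A$ or $B$ only, so the marginals $(\psi_x)_{A'B'}$ average to $\psi_{A'B'}$. By (F1) and Lemma~\ref{lem:pure},
\begin{equation}
E(\psi)=\sum_xp_xE(\psi_x)+\chi\ge\sum_xp_xE_F\big((\psi_x)_{A'B'}\big)+\chi\ge E_F(\psi_{A'B'})+f(\bra\psi H\ket\psi).
\end{equation}
For a mixed state $\omega$, average this inequality over an optimal pure-state decomposition. Since $E_F$ and $f$ are convex, Eq.~\eqref{eq:peel} follows.

Now suppose that a separable channel uses $\Phi_R$ to simulate $\cW^{\ox m}$ with error $\varepsilon$. Alice prepares $m$ copies of $\Phi_d$ locally and feeds in one half of each. The output $\omega$ satisfies $\|\omega-\rho^{\ox m}\|_1\le\varepsilon$, and $E_F(\omega)\le\log R$ by (F2). A simulation of $\rho^{\ox m}$ gives such a state directly.

Since $\|H\|=\sqrt k$, each of the $m$ marginals $\omega_i$ has $\tr\omega_iH\ge\sqrt k(1-\varepsilon)$. Apply Eq.~\eqref{eq:peel} $m$ times, each time taking $A'B'$ to be the remaining copies. As $f$ is nondecreasing,
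\begin{equation}
\log R\ge E_F(\omega)\ge\sum_{i=1}^mf(\tr\omega_iH)\ge m\,f\big(\sqrt k(1-\varepsilon)\big).
\end{equation}
Divide by $m$, and let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on the overhead is Proposition~\ref{prop:W}. The bound $E_C\le\log d$ follows by teleporting the $d$-dimensional system $A$. For the lower bound, $\eta$ is $1/30$ or $1/300$. For large $d$ we have $\sqrt5-2-20d^{-\eta/3}\ge1/5$, and so
\begin{equation}\label{eq:fvalue}
f(\sqrt5)\ge\frac{n}{300\cdot160^2\cdot25}-1\ge10^{-9}\,n .
\end{equation}
Theorem~\ref{thm:witness} completes the proof.
\end{proof}

\section{Proof of the corollaries for small overhead}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{cor:NE}]
Define a channel on two qubits by $\Lambda(X)=\tr(\Phi_2X)\,\rho+\tr\big((I-\Phi_2)X\big)\,\sigma_-$, with $\sigma_-$ as in Eq.~\eqref{eq:sigma}. Then $\Lambda(\Phi_2)=\rho$. A separable input has $p=\tr\Phi_2X\le1/2$, and its image is
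\begin{equation}
\frac1{d^2d_C}\Big(I+\frac{p(\sqrt5+1)-1}5\,H\Big).
\end{equation}
Since $|p(\sqrt5+1)-1|\le1$, this is a mixture of $\sigma_+$ and $\sigma_-$, and hence separable. So $\Lambda$ is non-entangling. The bound on the cost is Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
\textit{Lower bound.} Take $\rho$ from Theorem~\ref{thm:main} with $d=2^n$. Give Bob one more qubit, and put
\begin{equation}
\omega=\tfrac\delta2\,\rho\ox\proj1+\big(1-\tfrac\delta2\big)\,\sigma_+\ox\proj0 .
\end{equation}
Then $\gamma_{\LOCC}(\omega)\le1+\frac\delta2(\sqrt5-1)\le1+\delta$. Let Bob measure the extra qubits of $\omega^{\ox m}$, and let both parties discard the copies with outcome $0$. They are left with $\rho^{\ox N}$, where $N$ has mean $\delta m/2$. Equations~\eqref{eq:peel} and~\eqref{eq:fvalue} give $E_F(\rho^{\ox N})\ge cnN$. By (F1), $E_C(\omega)\ge c\,\delta n/2$.

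\textit{Upper bound.} Let $\gamma_{\LOCC}(\omega)\le1+\delta$. Collecting the positive and negative terms of an optimal decomposition gives $\omega\le(1+\delta/2)\sigma$ for a separable state $\sigma=\sum_iq_i\proj{\varphi_i}$ with product vectors $\varphi_i$. Operator monotonicity of the square root gives $\tr(\sqrt\omega\,\sigma\sqrt\omega)^{1/2}\ge(1+\delta/2)^{-1/2}$.

By Uhlmann's theorem, after padding the index set if necessary, there is a decomposition $\omega=\sum_ip_i\proj{\psi_i}$ with
\begin{equation}
\sum_i\sqrt{p_iq_i}\,|\langle\psi_i|\varphi_i\rangle|\ge(1+\delta/2)^{-1/2}.
\end{equation}
Let $1-\theta_i$ be the largest eigenvalue of the reduced state of $\psi_i$. Then $|\langle\psi_i|\varphi_i\rangle|^2\le1-\theta_i$, and the Cauchy--Schwarz inequality gives $\sum_ip_i\theta_i\le\delta/2$.

We also have $E(\psi_i)\le h_2(\theta_i)+\theta_in$. The right side is concave in $\theta_i$ and increasing on $[0,1/2]$. Therefore
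\begin{equation}
E_C(\omega)\le E_F(\omega)\le h_2(\delta/2)+\frac{\delta n}2\le\frac\delta2\Big(\log\frac1\delta+3+n\Big)\le2\delta n
\end{equation}
for $\delta\ge2^{-n}$ and $n\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:assist} for the ebit-assisted overhead}\label{app:assist}
\begin{proof}
Only the first inequality needs proof. Let $\ket\psi=\sum_{i=1}^r\sqrt{\lambda_i}\ket{a_i}\ket{b_i}$ be a Schmidt decomposition of a unit vector across $A:BC$, with $r\le R$. For each $j$, define the probability vectors
\begin{equation}
p_x=\frac1r\sum_i\bra{a_i}\bar P^j_x\ket{a_i},\qquad q_y=\frac1r\sum_i\bra{b_i}P^j_y\ket{b_i}.
\end{equation}
Call an index heavy if its entry exceeds $d^{\eta-1/2}$, and light otherwise. By Lemma~\ref{lem:heavy}, terms with a heavy index contribute at most $2+2kd^{-\eta}$ to $|\bra\psi H\ket\psi|$. For fixed $j$, the other terms sum to
\begin{equation}
\sum_{i,l}\sqrt{\lambda_i\lambda_l}\sum_{x,y\text{ light}}s(x-y)\,\bra{a_i}\bar P^j_x\ket{a_l}\,\bra{b_i}P^j_y\ox\Gamma_j\ket{b_l}.
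\end{equation}
By the Cauchy--Schwarz inequality, the two matrix elements have moduli at most $rp_x$ and $rq_y$. Split each into its real and imaginary parts and apply Definition~\ref{def:ext}. The inner sum is then at most $4r^2d^{-\eta}$ in modulus. Since $\sum_{i,l}\sqrt{\lambda_i\lambda_l}\le r$,
\begin{equation}\label{eq:rank}
|\bra\psi H\ket\psi|\le2+2kd^{-\eta}+4kR^3d^{-\eta}\le2+6d^{-\eta/5}.
\end{equation}

Now let $\cW=\sum_i\alpha_i\cM_i$, where each $\cM_i$ uses LOCC and $\Phi_R$. By (F2), the Choi state of each $\cM_i$ is a mixture of pure states of Schmidt rank at most $R$. Equation~\eqref{eq:rank} gives $\sqrt k=\tr\rho H\le(2+6d^{-\eta/5})\sum_i|\alpha_i|$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ext} for the extracting functions}\label{app:ext}
Let $N\le d^{1/2-\eta}$ be a positive integer. The vectors in Definition~\ref{def:ext} lie in the polytope $\{\alpha:\|\alpha\|_1\le1,\ \|\alpha\|_\infty\le1/N\}$. Its vertices have exactly $N$ nonzero entries, each equal to $\pm1/N$. By bilinearity, it suffices to prove
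\begin{equation}\label{eq:flat}
\big|\EE_{x\in U,\,y\in V}\ a(x)b(y)s(x-y)\big|\le d^{-\eta}
\end{equation}
for all sets $U,V$ of size $N$ and all sign functions $a,b$. Here $x$ and $y$ are uniform and independent.

\begin{proof}[Proof of part (i)]
Put $N=\lfloor d^{2/5}\rfloor$, $t=\lfloor N^{1/5}\rfloor$ and $\xi=\sqrt{5\ln(2d)/t}$. Call a pair of tuples $(x_1,\dots,x_t)$ and $(y_1,\dots,y_t)$ \textit{generic} if the $t^2$ differences $x_i-y_l$ are distinct. For a generic pair and fixed signs $a_i,b_l$, Hoeffding's inequality gives
\begin{equation}
\Pr_s\Big[t^{-2}\Big|\sum_{i,l}a_ib_l\,s(x_i-y_l)\Big|>\xi\Big]\le2\exp(-\xi^2t^2/2)=2(2d)^{-5t/2}.
\end{equation}
There are at most $(2d)^{2t}$ choices of tuples and signs. So with probability at least $1-2(2d)^{-t/2}$, none of these events occurs. Fix such an $s$.

Given $U,V,a,b$, draw $x_1,\dots,x_t\in U$ and $y_1,\dots,y_t\in V$ uniformly and independently. Any two of the $t^2$ differences coincide with probability at most $1/N$. The pair therefore fails to be generic with probability at most $t^4/N$. The expectation in Eq.~\eqref{eq:flat} is the mean of $t^{-2}\sum_{i,l}a(x_i)b(y_l)s(x_i-y_l)$, so its modulus is at most
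\begin{equation}
\xi+t^4/N=O\big(d^{-1/25}\sqrt{\log d}\big).
\end{equation}
This is at most $d^{-1/30}$ for large $d$.
\end{proof}

Part (ii) uses Theorem 1.3 of Ref.~\cite{MM} in the following form. There are absolute constants $c_0,C_0>0$ such that, for every prime $d$ and every $U\subseteq\FF_d$ with $|U|\le c_0\sqrt d$, the system
\begin{equation}\label{eq:MM}
x_1+x_2+x_3=x_4+x_5+x_6,\qquad x_1^2+x_2^2+x_3^2=x_4^2+x_5^2+x_6^2
\end{equation}
has at most $C_0|U|^{4-1/9}$ solutions in $U^6$.

\begin{proof}[Proof of part (ii)]
Let $d>3$ be a large prime, $e(z)=\exp(2\pi iz/d)$ and $N=\lfloor d^{0.49}\rfloor$. Summing a geometric series gives, for $r\in\{0,\dots,d-1\}$,
\begin{equation}
(-1)^r=\sum_{t=0}^{d-1}w_t\,e(tr),\qquad|w_t|=\frac1{d\,|\cos(\pi t/d)|}.
\end{equation}
Thus $|w_0|=1/d$ and $\sum_t|w_t|=O(\log d)$. It remains to bound
\begin{equation}
\Theta=\big|\EE_{x\in U,\,y\in V}\ a(x)b(y)\,e\big(t(x-y)^3\big)\big|\qquad\text{for }t\ne0 .
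\end{equation}

Write $\mathbf x=(x,x^2)$ and $\mathbf y=(y,y^2)$, and define the nondegenerate bilinear form $[\mathbf u,\mathbf v]=3t(u_1v_2-u_2v_1)$ on $\FF_d^2$. Then $t(x-y)^3=tx^3-ty^3+[\mathbf x,\mathbf y]$. Absorb the phases $e(tx^3)$ and $e(-ty^3)$ into $a$ and $b$. By Jensen's inequality, for suitable phases $a'(x)$,
\begin{equation}
\Theta^3\le\EE_x\big|\EE_y\,b(y)e([\mathbf x,\mathbf y])\big|^3=\EE_{y_1,y_2,y_3}\,b(y_1)b(y_2)b(y_3)\ \EE_x\,a'(x)\,e([\mathbf x,\mathbf y_1+\mathbf y_2+\mathbf y_3]).
\end{equation}
Repeating this step in the other variable gives
\begin{equation}
\Theta^9\le\EE_{y_1,y_2,y_3}\big|\EE_x\,a'(x)\,e([\mathbf x,\mathbf y_1+\mathbf y_2+\mathbf y_3])\big|^3=\sum_{\mathbf u,\mathbf v\in\FF_d^2}F(\mathbf u)G(\mathbf v)\,e([\mathbf u,\mathbf v]),
\end{equation}
where $|F(\mathbf u)|\le\Pr[\mathbf x_1+\mathbf x_2+\mathbf x_3=\mathbf u]$ and $|G(\mathbf v)|\le\Pr[\mathbf y_1+\mathbf y_2+\mathbf y_3=\mathbf v]$.

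The bound on the number of solutions of Eq.~\eqref{eq:MM} gives $\|F\|_2^2,\|G\|_2^2\le C_0N^{4-1/9}/N^6=C_0N^{-19/9}$. The matrix with entries $e([\mathbf u,\mathbf v])$ is $d$ times a unitary. Hence $\Theta^9\le C_0\,d\,N^{-19/9}$, and so $\Theta=O(d^{-1/270})$. The left side of Eq.~\eqref{eq:flat} is therefore at most $1/d+O(d^{-1/270}\log d)$, which is at most $d^{-1/300}$ for large $d$.
\end{proof}

\end{document}
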